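# The Number of Acknowledgements Needed in the Multi-Armed Bandit Problem in Adversarial Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sends $n$ packets, each over one of $N\le n$ routes, and only the destination sees the loss of a packet. If the source must request these losses and can do so $m$ times, the optimal regret is known to be of order $n\sqrt{N/m}$. The bandit rate $\sqrt{nN}$ then needs feedback on a constant fraction of the packets. We let the destination decide what to send back: $m$ acknowledgements in expectation, of $O(\ln N)$ bits each, delivered reliably and at once.

Against oblivious environments we prove that the minimax expected regret is of order $\sqrt{nN}+n\ln N/m$ whenever $m\ge CN\ln^2(en/N)$. For $m\le cN/\ln n$ it is $\min\{n,\,N^{1/3}n^{2/3}+n\ln N/m\}$, within a factor $O((\ln N)^{1/3})$. So for large $n/N$, up to logarithmic factors, $N+\sqrt{n/N}$ acknowledgements are necessary and sufficient for the bandit rate. The algorithm extends to acyclic networks with end-to-end observations. In contrast, if the environment adapts to the acknowledgements and the two ends share no randomness, then $n\sqrt{N/m}$ remains optimal up to a logarithmic factor for $N\le m\le n$.

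## 1 Introduction

A basic question of sequential decision making is how much feedback is needed to compete with the best expert (see [1] for background). Two restrictions of the feedback are classical. In the multi-armed bandit problem [2] only the loss of the chosen expert is observed, and in label efficient prediction [3] losses are observed in only $m$ of the $n$ rounds.

Ottucsák and György [4] imposed both restrictions. They noticed that all these models follow one rule: up to logarithmic factors, $m$ revealed losses give regret $n\sqrt{N/m}$. Audibert and Bubeck [5] showed that this is the minimax rate of the combined problem. By this rule, any substantial saving in feedback increases the order of the regret. The rule assumes, however, that feedback is requested by a party that has not seen the losses. The application behind [4] does not force this assumption.

*Example 1.* In a cognitive packet network [6] the source chooses the routes. Smart packets measure them, dumb packets carry data, and acknowledgements bring information back. The destination can record the delay of every packet that reaches it, and the scarce resource is the return traffic. It is therefore natural to let the destination choose when to send an acknowledgement and what to put in it.

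We determine how much this helps. Suppose that the losses are arbitrary but fixed in advance. Then the minimax bandit regret $O(\sqrt{nN})$ is attained with

$$O\Big(N\ln^2(en/N)+\sqrt{n/N}\,\ln N\Big)$$

acknowledgements in expectation, in place of $\Omega(n)$. For large $n/N$ the second term is necessary, and the first is necessary up to logarithmic factors. We obtain the tradeoff for all budgets outside a polylogarithmic window around $m=N$ (Theorem 2), and an extension to acyclic networks (Theorem 3). We also show that the rule of [4] is the correct one when the environment reads the acknowledgements and reacts to them (Theorem 4).

The main difficulty is exploration. The source has to probe each route at a rate that matches its current weight, and an adversary can make the weights oscillate throughout the game. Our algorithm pushes its weights *away* from the rates last announced to the source. Every correction of a rate then earns a fixed amount of negative regret, and these earnings pay for a restart with a smaller learning rate. As a result the rates are corrected only $O(N\ln^2(en/N))$ times in expectation.

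## 2 The model

A network is a directed acyclic graph with a source, a destination and $d\ge2$ links. Each link lies on some route from the source to the destination, and each route has at most $K$ links. In round $t$ link $e$ has loss $\ell_{e,t}$. The loss $\ell_{i,t}$ of route $i$ is the sum over its links and is assumed to lie in $[0,1]$. The $N$-armed problem is the network of $d=N$ parallel links, with $K=1$. Throughout, $n\ge d$ and $m\ge1$ are known, and $c,C$ denote positive absolute constants that may change from line to line.

Round $t=1,\dots,n$ has four steps.

1. The destination sends a finite, possibly empty, list of acknowledgements, which the source receives at once.
2. The environment sets the losses.
3. The source chooses a route $I_t$, using only its own randomness and the acknowledgements received so far, together with their times.
4. The destination observes $I_t$ and $\ell_{I_t,t}$.

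An acknowledgement names either a route, or a link together with one bit. In the $N$-armed problem it is thus one of $3N$ symbols. The two ends randomize independently. The regret of a strategy is

$$\mathbb E\Big[\widehat L_n-\min_i L_{i,n}\Big],\qquad \widehat L_n=\sum_{t=1}^n\ell_{I_t,t},\quad L_{i,n}=\sum_{t=1}^n\ell_{i,t}.$$

An *oblivious* environment fixes all losses in advance. An *adaptive* environment may use the earlier routes and all acknowledgements sent so far. A strategy has *budget* $m$ if it sends at most $m$ acknowledgements in expectation in every environment of the class considered. In the $N$-armed problem, $R^{\rm obl}(n,N,m)$ and $R^{\rm ad}(n,N,m)$ denote the minimax regret with budget $m$ for the two classes.

### 2.1 Feedback requested by the source

We use the following known results.

**Theorem 1.**

*(a) (Ottucsák and György [4, Theorem 4], with $\delta=1/n$; see also [5].) For $m\le n$ there is an $N$-armed strategy that observes its own loss with probability $m/n$ in each round and has regret at most $Cn\sqrt{N\ln n/m}$, also in adaptive environments.*

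*(b) (Auer et al. [2].) Every $N$-armed bandit strategy has regret at least $\sqrt{nN}/20$ in some oblivious environment.*

*(c) (Ito et al. [8], improving Cohen et al. [7].) On a chain of $K$ groups of $d/K\ge2$ parallel links, if $n$ is large enough in terms of $d$, every strategy that observes only its own route losses has regret at least $c\sqrt{nKd}$ in some oblivious environment.*

Parts (b) and (c) apply in our model, because the source and the destination together form a bandit strategy. Label efficient routing in networks was studied by György *et al.* [9].

### 2.2 Few switches and few batches

With full information, lazy algorithms [10, 11] change their expert rarely, and Altschuler and Talwar [12] determined the price of a switching budget. In the bandit problem $m$ switches give regret of order $n\sqrt{N/m}$, up to logarithmic factors [12, 13]. With $B$ batches of predetermined lengths the regret is $\sqrt{nN}+n/\sqrt B$, again up to logarithmic factors [14], so about $n/N$ reports are needed for the bandit rate.

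For i.i.d. losses, very few changes of policy suffice [15], and quantized feedback has also been studied [16]. A recent full-information result [17] limits the number of distinct experts that are followed, while switching among them polynomially often.

Several of our ingredients come from earlier work. The square-root regularizer corresponds to the forecaster of [5], and adding a logarithmic barrier follows [18]. The data route is updated lazily as in [10, 11]. The loss estimate for networks is the one of [20], a variant of that of [19]. Negative regret has been used to pay for other costs in [21, 22, 23]. The new step is the way it is generated in Lemma 1.

## 3 Acknowledgements chosen by the destination

Let $\mathcal P\subset[0,1]^d$ be the set of unit flows from the source to the destination. In the $N$-armed problem this is the probability simplex. Link $e$ goes from node $e^-$ to node $e^+$, and $h_v$ denotes the outflow of $h\in\mathcal P$ at node $v$.

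A positive flow $h$ defines a distribution $P_h$ on routes: from node $e^-$ continue along $e$ with probability $h_e/h_{e^-}$. A route drawn from $P_h$ uses $e$ with probability $h_e$, so its expected loss is $\langle\ell_t,h\rangle$.

For a parameter $\beta>0$ put

$$\Lambda=\ln\frac{en}{d},\qquad \lambda=1024+\frac{4\sqrt{nKd}+\beta K\ln d}{d\Lambda},\qquad M=\lceil256\,d\Lambda\rceil,$$

$$\psi(s)=-4\sqrt{ns}+\beta s\ln s-\lambda\ln s,\qquad \Psi(x)=\sum_e\psi(x_e).$$

Let $x^\circ$ minimize $\Psi$ on $\mathcal P$. For $G\in\mathbb R^d$ and a vector of *rates* $q\in(0,\infty)^d$ define

$$F(G,q)=\min_{x\in\mathcal P}\Big\{\langle G,x\rangle+\Psi(x)+\tfrac14\big(\Psi(q)+\langle\nabla\Psi(q),x-q\rangle\big)\Big\},\tag{1}$$

and let $x(G,q)$ be the minimizer. The regularizer in (1) equals $\frac54\Psi(x)$ *minus* a quarter of the Bregman divergence between $x$ and $q$. In this sense $x$ is repelled from $q$.

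The algorithm runs in stages $j=0,1,\dots$, and stage $j$ uses $2^j\Psi$ in place of $\Psi$ in (1). Independently of the stages, time is cut into blocks of $b$ rounds.

> **Algorithm 1** *Fix $\beta>0$ and an integer $b\ge1$.*
>
> **Initialization:** stage $0$, $G=0$, $q=x^\circ$.
>
> For each round $t=1,\dots,n$:
>
> (1) While $x=x(G,q)$ has a link with $x_e\ge4q_e$ or $x_e\le q_e/4$, the destination doubles or halves $q_e$, respectively, and reports this *correction* in an acknowledgement. After the $M$th correction of a stage, the next stage starts with $G=0$ and $q=x^\circ$. Let $x_t$ be the final value of $x$.
>
> (2) Both ends compute from $q$, by a fixed rule, a flow $h_t\in\mathcal P$ with $q/4\le h_t\le4q$.
>
> (3) If $t$ begins a block, or a correction was made in step (1), the destination *refreshes* the data route. It sets $y=(32x_t-h_t)/31$ and draws a data route with law $P_y$, maximally coupled with the previous one. It reports the route if $t=1$ or if the route has changed.
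>
> (4) The source draws a Bernoulli variable $S_t$ with mean $1/32$. If $S_t=1$ it draws $I_t$ from $P_{h_t}$ (a smart packet). Otherwise it uses the data route (a dumb packet).
>
> (5) The destination adds to $G$ the estimated losses
> $$\widetilde\ell_{e,t}=32\,S_t\,\ell_{I_t,t}\Big(\frac{\mathbb I\{e\in I_t\}}{h_{e,t}}-\frac{\mathbb I\{e^-\in I_t\}}{h_{e^-,t}}\Big).$$

**Fig. 1.** Routing with rarely corrected exploration rates

The loop in step (1) ends at the latest when a new stage starts, since $x(0,x^\circ)=x^\circ$. The source follows the stages by counting corrections. The flow in step (2) exists because $x_t$ is one such flow. Moreover,

$$h_t/16\le x_t\le16h_t,\qquad y\ge h_t/31,\tag{2}$$

so $y$ is a positive unit flow.

The destination is not told $S_t$. It knows $h_t$ and the data route, however, so it can draw a substitute from the conditional law of $S_t$ given $I_t$. The source never uses $S_t$ again, so this leaves the law of the play unchanged. We may therefore treat $S_t$ as known to both ends.

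Our main result is the following.

**Theorem 2.** *Let $n\ge N\ge2$ and $m\ge1$.*

*(a) If $m\ge10^4N\ln^2(en/N)$, then*

$$c\Big(\sqrt{nN}+\frac{n\ln N}{m}\Big)\le R^{\rm obl}(n,N,m)\le C\Big(\sqrt{nN}+\frac{n\ln N}{m}\Big).$$

*The upper bound is attained by Algorithm 1 with $b=1$ and $\beta=4000n/m$.*

*(b) If $m\le N/(600\ln n)$, then*

$$c\min\Big\{n,\ N^{1/3}n^{2/3}+\frac{n\ln N}{m}\Big\}\le R^{\rm obl}(n,N,m)\le C\Big((N\ln N)^{1/3}n^{2/3}+\frac{n\ln N}{m}\Big).$$

The regret can fall abruptly near $m=N$. For $n=N^3$, a polylogarithmic increase of the budget takes it from at least $cN^{7/3}$ to at most $CN^2$.

**Corollary 1.** *Against oblivious environments, regret $C\sqrt{nN}$ is attainable with budget $C\big(N\ln^2(en/N)+\sqrt{n/N}\ln N\big)$. Conversely, for every $A\ge1$ there are $c_A,C_A>0$ such that, if $n\ge C_AN$, regret $A\sqrt{nN}$ requires budget at least $c_A\big(N/\ln n+\sqrt{n/N}\ln N\big)$.*

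**Theorem 3.** *In any network, let $m\ge10^4d\ln^2(en/d)$, $b=d$ and $\beta=4000n/m+\sqrt{nd/(K\ln d)}$. Against oblivious environments Algorithm 1 has budget $m$ and regret at most*

$$C\Big(\sqrt{nKd\ln d}+\frac{nK\ln d}{m}\Big).$$

*On a chain of $K$ groups of $d/K\ge2$ parallel links, if $n$ is large enough in terms of $d$, every strategy with this budget has regret at least $c(\sqrt{nKd}+nK/m)$ in some oblivious environment.*

**Theorem 4.** *For $n\ge N\ge2$ and $1\le m\le n$,*

$$c\,n\min\Big\{1,\sqrt{\frac{N}{m\ln n}}\Big\}\le R^{\rm ad}(n,N,m)\le C\,n\sqrt{\frac{N\ln n}{m}}.$$

The upper bounds rest on three lemmas. The first shows that every correction raises the potential $F$. It is stated for stage $0$. In stage $j$ it holds with $2^j\psi$ and $2^j\lambda$ in place of $\psi$ and $\lambda$.

**Lemma 1.** *Let $x=x(G,q)$.*

*(i) If $x_e\ge4q_e$ and $q_e$ is doubled, or if $x_e\le q_e/4$ and $q_e$ is halved, then $F$ increases by at least $\lambda/32$.*

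*(ii) If $g_ex_e\ge-\lambda/2$ for all $e$, then*

$$F(G+g,q)\ge F(G,q)+\langle g,x\rangle-2\sum_e\frac{g_e^2}{\psi''(x_e)}.$$

*Proof.* We have

$$\psi''(s)=\frac{\sqrt n}{s^{3/2}}+\frac{\beta}{s}+\frac{\lambda}{s^2}.$$

Thus $\psi''$ is decreasing and $s^2\psi''(s)$ is increasing. Because of the logarithmic term the minimizer in (1) is positive. It is therefore characterized by the condition

$$G+\nabla\Psi(x)+\tfrac14\nabla\Psi(q)\ \perp\ \mathcal P-\mathcal P,\tag{3}$$

and it is a smooth function of $(G,q)$ by the implicit function theorem.

(i) Let the $e$th rate be a variable $s$, keep everything else fixed, and let $z(s)$ be the $e$th coordinate of the minimizer. By the envelope theorem,

$$\frac{dF}{ds}=\tfrac14\psi''(s)\,(z-s).\tag{4}$$

Differentiate (3) in $s$ and take the inner product with the derivative $x'$ of the minimizer. This gives $\sum_f\psi''(x_f)(x_f')^2=-\frac14\psi''(s)z'$. Keeping only the term $f=e$, we get

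$$|z'|\le\frac{\psi''(s)}{4\psi''(z)}.\tag{5}$$

Suppose that $z(q_e)\ge4q_e$, and let $s$ increase from $q_e$ to $2q_e$. As long as $z\ge s$, (5) and the monotonicity of $s^2\psi''(s)$ give $|(1/z)'|\le1/(4s^2)$. Hence

$$\frac1z\le\frac1{4q_e}+\frac1{8q_e}.$$

By continuity $z\ge8q_e/3>s$ on the whole interval. By (4) the increase of $F$ is at least

$$\frac14\cdot\frac{2q_e}3\int_{q_e}^{2q_e}\frac{\lambda}{s^2}\,ds=\frac{\lambda}{12}.$$

Now suppose that $z(q_e)\le q_e/4$, and let $s$ decrease to $q_e/2$. As long as $z\le s$, (5) gives $|z'|\le1/4$. So $z\le3q_e/8<s$ throughout, and the increase of $F$ is at least

$$\frac14\cdot\frac{q_e}8\int_{q_e/2}^{q_e}\frac{\lambda}{s^2}\,ds=\frac{\lambda}{32}.$$

(ii) By (3), the objective in (1) at a positive $w\in\mathcal P$ equals $F(G,q)$ plus the Bregman divergence of $\Psi$ between $w$ and $x$. Dropping the flow constraints, we obtain

$$F(G+g,q)-F(G,q)-\langle g,x\rangle\ge\sum_e\inf_{s>0}\Big\{g_e(s-x_e)+\psi(s)-\psi(x_e)-\psi'(x_e)(s-x_e)\Big\}.$$

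Since $\psi'(2x_e)-\psi'(x_e)\ge\lambda/(2x_e)\ge-g_e$, the infimum can be restricted to $s\le2x_e$. There $\psi''(s)\ge\psi''(x_e)/4$, so the expression in braces is at least

$$g_e(s-x_e)+\frac{\psi''(x_e)}8(s-x_e)^2\ge-\frac{2g_e^2}{\psi''(x_e)}.$$

□

We next record the moments of the estimates. Fix an oblivious environment, let $\mathbb E_t$ denote expectation given everything before step (4) of round $t$, and write $h=h_t$. Let $V(v)$ be the expected loss in round $t$ from node $v$ to the destination under $P_h$. By the Markov property,

$$a_{e,t}:=\mathbb E_t\widetilde\ell_{e,t}=\ell_{e,t}+V(e^+)-V(e^-).$$

Along any route these numbers sum to the loss of the route minus a constant. Along a route drawn from $P_h$ they are martingale differences, so $\sum_eh_ea_{e,t}^2$ is the variance of the route loss. Hence

$$\langle a_t,w-w'\rangle=\langle\ell_t,w-w'\rangle\quad(w,w'\in\mathcal P),\qquad\sum_eh_ea_{e,t}^2\le1.\tag{6}$$

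Directly from the definition,

$$|\widetilde\ell_{e,t}|\le\frac{32}{h_e},\qquad\mathbb E_t\widetilde\ell_{e,t}^{\,2}\le32\Big(\frac1{h_e}-\frac1{h_{e^-}}\Big)\le\frac{32}{h_e}.\tag{7}$$

Put $D=2\lambda d\Lambda$. Since $d\Lambda\le2\sqrt{nd}$,

$$8\sqrt{nKd}\le D\le C\big(\sqrt{nKd}+\beta K\ln d\big).\tag{8}$$

**Lemma 2.** *In every oblivious environment,*

$$\mathbb E\sum_{t=1}^n\langle\ell_t,x_t\rangle-\min_iL_{i,n}\le131D,$$

*and the expected number of corrections is at most $2400\,d\Lambda^2$.*

*Proof.* Let $x^*$ be the flow of a best route, and put $u=(1-d/n)x^*+(d/n)x^\circ$. The cumulative loss of $u$ exceeds that of $x^*$ by at most $d$. Every unit flow has coordinate sum in $[1,K]$, so

$$\Psi(u)-\Psi(x^\circ)\le4\sqrt{nKd}+\beta K\ln d+\lambda d\ln(n/d)\le D.$$

Consider stage $j$, and let $M_j$ be its number of corrections. The potential starts at $\frac54 2^j\Psi(x^\circ)$. By convexity of $\Psi$, it is always at most $\langle G,u\rangle+\frac54 2^j\Psi(u)$.

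By (2) and (7) we have $|\widetilde\ell_{e,t}|\,x_{e,t}\le512\le\lambda/2$, so Lemma 1(ii) applies in every round. Put $Q_t=2\sum_e\widetilde\ell_{e,t}^{\,2}/\psi''(x_{e,t})$. Adding up the increments of the potential over the stage gives

$$\sum_{t\text{ in stage }j}\Big(\langle\widetilde\ell_t,x_t-u\rangle-Q_t\Big)\le2^j\Big(\frac54D-\frac{M_j\lambda}{32}\Big).$$

In a completed stage $M_j\lambda/32\ge4D$, so the right side is at most $-\frac{11}42^jD$. If $J$ stages are completed, then

$$\sum_{t=1}^n\Big(\langle\widetilde\ell_t,x_t-u\rangle-Q_t\Big)\le\frac542^JD-\frac{11}4(2^J-1)D\le(3-2^J)D.$$

By (2) and (7),

$$\mathbb E_tQ_t\le\frac{1024}{\sqrt n}\sum_e\sqrt{x_{e,t}}\le1024\sqrt{\frac{Kd}{n}},$$

so $\mathbb E\sum_tQ_t\le128D$. All these random variables take finitely many values. Taking expectations and using (6), we get

$$\mathbb E\sum_{t=1}^n\langle\ell_t,x_t-u\rangle+D\,\mathbb E2^J\le131D.\tag{9}$$

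As $D\,\mathbb E2^J\ge D\ge d$, this proves the first claim.

The first term of (9) is at least $-n$. Therefore $\mathbb E2^J\le131+n/D\le132\sqrt{n/d}$, and Jensen's inequality gives $\mathbb EJ+1\le9\Lambda$. There are at most $M(J+1)$ corrections, and $M\le257d\Lambda$. □

**Lemma 3.** *Fix an oblivious environment. Let $U$ be the number of rounds $t\ge2$ in which the data route changes although no correction is made.*

*(i) If $K=1$ and $b=1$, then $\mathbb E\widehat L_n=\mathbb E\sum_t\langle\ell_t,x_t\rangle$ and $\mathbb EU\le2n/\beta$.*

*(ii) If $b=d$, then $\mathbb E\widehat L_n\le\mathbb E\sum_t\langle\ell_t,x_t\rangle+384nd/\beta$ and $\mathbb EU\le1920n/\beta$.*

*Proof.* The losses are fixed, and dumb packets do not affect $G$. So the variables $S_t$ and the routes of the smart packets can be generated first, for all rounds. They determine every $x_t$, every $h_t$ and all refresh times.

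Given these variables, the data route has law $P_y$ for the most recently computed $y$. At a refresh it changes with probability equal to the total variation distance between the old and the new law. If $s(t)\le t$ is the last refresh time, then $h_{s(t)}=h_t$, and hence

$$\mathbb E\ell_{I_t,t}=\mathbb E\Big\langle\ell_t,\frac{h_t+31y}{32}\Big\rangle=\mathbb E\langle\ell_t,x_{s(t)}\rangle.\tag{10}$$

(i) Here $s(t)=t$, which gives the first claim. Up to a constant vector, which does not affect the minimizer, $\widetilde\ell_t$ has the single nonzero coordinate $g=32S_t\ell_{i,t}/h_{i,t}$, where $i=I_t$.

Let $x^+$ be the minimizer after this update, before any correction. By (3), all coordinates other than $i$ move in the same direction. They cannot decrease, for then the $i$th would decrease as well. So $x_i^+\le x_{i,t}$ and $\psi'(x_{i,t})-\psi'(x_i^+)\le g$.

Since $\psi''(s)\ge\beta/s$, the total variation distance between $x_t$ and $x^+$ is $x_{i,t}-x_i^+\le x_{i,t}g/\beta$. This has expectation at most $1/\beta$. If no correction follows, $y$ moves by $32/31$ times as much.

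(ii) Let $z_r\in\mathbb R^d$ have coordinates $\sqrt{h_{e,r}}\,\widetilde\ell_{e,r}$. By (6) and (7), $\|\mathbb E_rz_r\|_2\le1$ and $\mathbb E_r\|z_r\|_2^2\le32d$. For a given block, let $Z$ be the largest Euclidean norm of a sum of the $z_r$ over a subinterval of the block. Doob's inequality gives

$$\mathbb EZ\le d+4\sqrt{32d\cdot d}\le24d.$$

Let $s\le t$ be such that the rounds $s,\dots,t-1$ lie in this block and no correction is made in the rounds $s+1,\dots,t$. Then $q$ and $h$ are constant on $[s,t]$. Write

$$\Delta^2=\sum_e\frac{(x_{e,t}-x_{e,s})^2}{h_e}.$$

Subtract the conditions (3) for $x_t$ and $x_s$, and take the inner product with $x_t-x_s$. Using (2) and $\psi''(v)\ge\beta/v$, we find

$$\frac\beta{16}\Delta^2\le-\Big\langle\sum_{r=s}^{t-1}\widetilde\ell_r,\ x_t-x_s\Big\rangle\le Z\Delta.$$

So $\Delta\le16Z/\beta$. By (6) and the Cauchy–Schwarz inequality, $\langle\ell_t,x_s-x_t\rangle\le\Delta$. Together with (10), this proves the bound on $\mathbb E\widehat L_n$.

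To bound $U$, put $\phi(v,v')=v\ln(v/v')-v+v'$, so that $0\le\phi(v,v')\le(v-v')^2/v'$. For positive unit flows $y,y'$, the product form of $P_y$ gives

$$\mathrm{KL}(P_y\|P_{y'})=\sum_e\phi(y_e,y'_e)-\sum_v\phi(y_v,y'_v)\le\sum_e\frac{(y_e-y_e')^2}{y_e'},$$

where $v$ ranges over the nodes other than the destination. Apply this to the old and the new flow at the start of a block in which round no correction is made. By (2) the right side is at most $34\Delta^2$. By Pinsker's inequality the data route changes with probability at most $5\Delta\le80Z/\beta$, where $Z$ refers to the preceding block. There are at most $n/d$ block starts after round $1$, and the claim follows. □

**Proof of the upper bounds in Theorems 2, 3 and 4.** In Theorems 2(a) and 3, Lemmas 2 and 3 bound the expected number of acknowledgements by

$$1+2\cdot2400\,d\Lambda^2+1920\,n/\beta\le m.$$

The regret is at most $131D$ in Theorem 2(a), and at most $131D+384nd/\beta$ in Theorem 3. The stated bounds now follow from (8).

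Theorem 2(b) needs only the standard separation of exploration and exploitation. We may assume $m\ge2$ and $\gamma=(N\ln N/n)^{1/3}\le1$, since otherwise the bound is trivial. The source sends a smart packet with probability $\gamma$, over a uniformly random route. The destination runs exponential weights with rate $\eta=\min\{m/(2n),\gamma^2/N\}$ on the estimates

$$\frac N\gamma\,S_t\,\ell_{i,t}\,\mathbb I\{I_t=i\}.$$

It keeps the data route distributed according to these weights by maximal coupling.

The weights move by at most $\eta$ per round in expected total variation, so at most $1+\eta n\le m$ acknowledgements are sent in expectation. By Lemma 8(d), the regret is at most

$$\gamma n+\frac{\ln N}\eta+\frac{\eta nN}{2\gamma}\le\frac52\gamma n+\frac{2n\ln N}m.$$

For Theorem 4 the source runs the strategy of Theorem 1(a). With probability $m/n$ the destination returns the last loss, rounded to $\{0,1\}$ at random without bias. By the Hoeffding–Azuma inequality, rounding all losses in this way changes the regret by $O(\sqrt{n\ln N})$. □

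## 4 Lower bounds

We begin with the term proportional to $1/m$. The construction adapts the block argument for switching budgets in [12], and it allows acknowledgements of any size.

**Lemma 4.** *Suppose that the routes carry $k$-bit labels, that every label occurs, and that each bit and its complement can be realized as a route loss. Let $m'=\max\{m,k\}$. If $n\ge33m'^2/k$, then every strategy with budget $m$ has regret at least $nk/(66m')$ in some oblivious environment.*

*Proof.* Put $B=\lceil32m'^2/k^2\rceil\le33m'^2/k^2$ and $\tau=\lfloor n/(kB)\rfloor\ge n/(2kB)$. Take $k$ segments, each made of $B$ blocks of $\tau$ rounds, and give zero loss to the remaining rounds. Toss a fair coin for each block. Throughout a block of segment $j$, a route has loss $1$ if its $j$th bit equals the coin, and loss $0$ otherwise.

Consider the routes that the source would choose in a block if no acknowledgement arrived after the first round of that block. They are independent of the block's coin, so their expected total loss is $\tau/2$. The actual loss differs from theirs only if such an acknowledgement does arrive, and then by at most $\tau$. Hence

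$$\mathbb E\widehat L_n\ge kB\tau/2-m\tau.$$

By Khintchine's inequality, $\mathbb E\min_iL_{i,n}\le kB\tau/2-k\tau\sqrt{B/8}$. The regret is therefore at least $\tau(2m'-m)\ge\tau m'\ge nk/(66m')$. □

The next three lemmas concern the $N$-armed problem. The *transcript* $W$ is the list of all acknowledgements with their times. Let $\omega$ denote the randomness of the source. We take the strategy of the source to be defined on every possible transcript $w$, so that $(\omega,w)$ determines all the routes. Put $H=6m\ln n$.

**Lemma 5.** *Let $X_w$ be uniformly bounded random variables, indexed by the transcripts, with $\mathbb Ee^{X_w}\le1$. If $W$ contains at most $m$ acknowledgements in expectation, then $\mathbb EX_W\le H$.*

*Proof.* There are at most $(3Nn)^k$ transcripts with $k$ acknowledgements. Give each of them the weight $\pi(w)=\frac12(6Nn)^{-k}$. The weights sum to at most $1$, so

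$$\mathbb E\big[\pi(W)e^{X_W}\big]\le\sum_w\pi(w)\,\mathbb Ee^{X_w}\le1.$$

By Jensen's inequality, $\mathbb EX_W\le\ln2+m\ln(6Nn)\le H$. □

With few acknowledgements, the source cannot explore the promising routes without also exploring the useless ones.

**Lemma 6.** *If $m\le N/(600\ln n)$, then $R^{\rm obl}(n,N,m)\ge N^{1/3}n^{2/3}/400$.*

*Proof.* Put $\tau=\frac12(n/N)^{2/3}$ and $\varepsilon=\frac14(N/n)^{1/3}$. Suppose that a strategy with budget $m$ has worst-case regret

$$R\le N\tau/200=N^{1/3}n^{2/3}/400.$$

Declare route $1$ alive, and declare each other route dead or alive by an independent fair coin. Dead routes always have loss $1$. Live routes have independent Bernoulli$(1/2)$ losses. Let $T_i$ be the number of uses of route $i$, and let $\mathcal T(\omega,w)=\{i\ge2:T_i\ge\tau\}$.

Each use of a dead route costs $1/2$ in expectation relative to route $1$. So the expected number of dead routes in $\mathcal T(\omega,W)$ is at most $2R/\tau$.

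For fixed $w$, the set $\mathcal T(\omega,w)$ is independent of the coins. Therefore

$$X_w=\ln\tfrac32\cdot\#\{\text{live routes in }\mathcal T(\omega,w)\}-\ln2\cdot\#\{\text{dead routes in }\mathcal T(\omega,w)\}$$

satisfies $\mathbb Ee^{X_w}=1$. By Lemma 5, the expected number of live routes in $\mathcal T(\omega,W)$ is at most $3H+4R/\tau\le N/20$. Thus some $i\ge2$ has

$$\mathbb P\{T_i\ge\tau\mid i\text{ is alive}\}\le1/5.$$

Now condition on $i$ being alive, and change its losses to Bernoulli$(1/2-\varepsilon)$. Generate the losses observed on route $i$ as an i.i.d. sequence indexed by its uses. The event $\{T_i\ge\tau\}$ depends on this sequence only through its first $\lceil\tau\rceil-1$ terms. Each term contributes at most $4\varepsilon^2$ to the relative entropy. By Pinsker's inequality, the probability of the event rises by at most $\sqrt{2\tau\varepsilon^2}=1/4$.

In the new environment, therefore, $T_i<\tau\le n/2$ with probability at least $1/2$. This gives $R\ge\varepsilon n/4=N^{1/3}n^{2/3}/16$, a contradiction. □

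For adaptive environments, Chen *et al.* [24] showed that $B$ switches in online convex optimization force regret of order $n/\sqrt B$. The next proof forces this price on $\lfloor N/2\rfloor$ pairs of routes at once, in such a way that the pairs cannot share their acknowledgements.

**Lemma 7.** *Let $p=\lfloor N/2\rfloor$ and $B=\lceil6H/p\rceil$. If $B\le n/2$, then $R^{\rm ad}(n,N,m)\ge n/(864\sqrt B)$.*

*Proof.* Let $\mu_t$ be the conditional law of $I_t$ given the earlier routes and the acknowledgements so far. The randomness $\omega$ is independent of all other randomness, and it influences the other parties only through the routes. Its conditional law is thus its prior, restricted to the values consistent with these routes. Consequently $\mu_t$ is a function of the routes and acknowledgements that depends only on the strategy of the source. It remains the conditional law of $I_t$ when the coins of the environment are also given. In particular, $(\omega,W)$ determines every $\mu_t$.

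*The environment.* For $j\le p$, routes $2j-1$ and $2j$ get the losses $(1+\sigma_{j,t})/2$ and $(1-\sigma_{j,t})/2$. A leftover route gets loss $1/2$. Put $\tau=\lfloor n/B\rfloor\ge2$ and $\rho=\tau\sqrt B$, and define

$$u_{j,t}=p\,(\mu_{2j-1,t}-\mu_{2j,t}),\qquad Y_{j,t}=\sum_{r<t}\sigma_{j,r},\qquad\delta_{j,t}=u_{j,t}+Y_{j,t}/\rho.$$

Take $B$ blocks of $\tau$ rounds, with an independent fair sign $\xi$ for each pair and each block. Call pair $j$ *frozen* once $|Y_{j,t}|\ge\rho$. In the blocks, a pair that is not frozen gets

$$\sigma_{j,t}=\tfrac13\xi+\tfrac23\operatorname{sgn}\delta_{j,t},$$

and we call such a round *active* for $j$. In all other cases $\sigma_{j,t}=0$.

*The regret.* Write $Y_j=Y_{j,n+1}$. The best route has loss at most $n/2-\frac1{2p}\sum_j|Y_j|$. So the regret is at least $\frac1{2p}\mathbb E\sum_j\Gamma_j$, where

$$\Gamma_j=\sum_tu_{j,t}\sigma_{j,t}+|Y_j|.$$

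In active rounds $\delta_{j,t}\sigma_{j,t}\ge|\delta_{j,t}|/3$. Also $\sum_tY_{j,t}\sigma_{j,t}\le Y_j^2/2$ and $|Y_j|\le\rho+1\le3\rho/2$. Hence

$$\Gamma_j\ge\frac13\sum_{t\text{ active}}|\delta_{j,t}|+\frac{|Y_j|}4.\tag{11}$$

Call a block *costly* for $j$ if the pair is frozen by the end of the block, or if the sum of $|\delta_{j,t}|$ over the block is at least $\tau^2/(12\rho)$. Let $k_j\le B$ be the number of such blocks. If the pair is ever frozen, (11) gives $\Gamma_j\ge\rho/4$. Otherwise it gives $\Gamma_j\ge k_j\tau^2/(36\rho)$. In both cases

$$\Gamma_j\ge\frac{k_j}{B}\cdot\frac\rho{36}.\tag{12}$$

*Many blocks are costly.* Fix $(\omega,w)$, and run the above rule against the fixed numbers $u_{j,t}$ that they determine. For one pair and one block, compare the two values of $\xi$, starting from the same state.

Suppose that the pair is frozen in neither run. Since $\operatorname{sgn}$ is nondecreasing, induction shows that after $r$ rounds $Y_{j,t}$ is larger by at least $2r/3$ in the run with $\xi=1$. The two values of $|\delta_{j,t}|$ then sum to at least $2r/(3\rho)$. Summing over $r=0,\dots,\tau-1$ gives at least

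$$\frac{\tau(\tau-1)}{3\rho}\ge\frac{\tau^2}{6\rho}.$$

So in every case at least one value of $\xi$ makes the block costly.

Let $k(w)$ be the total number of costly blocks, over all pairs, in this run. Revealing the signs one at a time, in order of the blocks, we get

$$\mathbb Ee^{-k(w)}\le\Big(\frac{1+e^{-1}}2\Big)^{pB}\le e^{-pB/3}.$$

In the real game $\sum_jk_j=k(W)$. Lemma 5 with $X_w=pB/3-k(w)$ gives

$$\mathbb E\sum_jk_j\ge pB/3-H\ge pB/6.$$

By (12) the regret is at least $\rho/432\ge n/(864\sqrt B)$. □

**Proof of the lower bounds in Theorems 2, 3 and 4, and of Corollary 1.** In the $N$-armed problem apply Lemma 4 with $k=\lfloor\log_2N\rfloor$. If its condition on $n$ fails, then $nk/m'\le\sqrt{33nk}\le\sqrt{33nN}$, and we use Theorem 1(b) instead. Thus, for every $m\ge1$,

$$R^{\rm obl}(n,N,m)\ge c\Big(\sqrt{nN}+\min\Big\{n,\frac{n\ln N}m\Big\}\Big).\tag{13}$$

This proves Theorem 2(a), and together with Lemma 6 it proves Theorem 2(b).

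The first part of Corollary 1 is a case of Theorem 2(a). For the converse, take $n/N$ so large that $A\sqrt{nN}$ is smaller than both $cn$ and $N^{1/3}n^{2/3}/400$. Then (13) forces $m\ge(c/A)\sqrt{n/N}\ln N$, and Lemma 6 forces $m>N/(600\ln n)$.

For Theorem 3, split each group of links into two nonempty parts. This labels the routes by $k=K$ bits, and $m\ge K$. Either Lemma 4 applies, or $nK/m\le\sqrt{33nK}$. Combining this with Theorem 1(c) gives the claim.

For Theorem 4, note that $B\le1+108\,m\ln n/N$ in Lemma 7. If $B>n/2$, then $n/\sqrt B\le\sqrt{nN}$, and Theorem 1(b) applies instead. □

## 5 Conclusion

We have studied the bandit problem in which the party that sees the losses chooses the feedback. Table 1 collects the minimax rates for $N\le n$ routes and $m\le n$. The first two rows hold up to constant factors, and the last two up to logarithmic factors.

| Feedback chosen by | Environment | Budget | Minimax regret |
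|---|---|---|---|
| Source [4, 5] | oblivious | $m\ge N$ | $n\sqrt{N/m}$ |
| Destination | oblivious | $m\ge CN\ln^2(en/N)$ | $\sqrt{nN}+n\ln N/m$ |
| Destination | oblivious | $m\le cN/\ln n$ | $N^{1/3}n^{2/3}+n/m$ |
| Destination | adaptive, reads the acknowledgements | $m\ge N$ | $n\sqrt{N/m}$ |

**Table 1.** The regret as a function of the amount of feedback.

Against oblivious environments the two terms of the required budget have separate causes. About $N$ acknowledgements tell the source where to explore, and about $\sqrt{n/N}$ keep the data route current.

Our bounds leave open the window $cN/\ln n<m<CN\ln^2(en/N)$ and the factor $(\ln N)^{1/3}$ in Theorem 2(b). They also do not settle the case of an adaptive environment from which the acknowledgements are hidden.

## 6 Appendix

We collect the standard facts used above. For (c), (d) and Pinsker's inequality see, for example, [1].

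**Lemma 8.**

*(a) (Maximal coupling; Pinsker.) Let $P,P'$ be distributions on a finite set, and let $X$ have law $P$. Given $X$, one can draw $X'$ with law $P'$ such that*

$$\mathbb P\{X\ne X'\}=\tfrac12\|P-P'\|_1\le\sqrt{\mathrm{KL}(P\|P')/2}.$$

*(b) (Doob.) A square integrable martingale $Z_0,\dots,Z_k$ in $\mathbb R^d$ satisfies*

$$\mathbb E\max_{r\le k}\|Z_r\|_2^2\le4\,\mathbb E\|Z_k\|_2^2.$$

*(c) (Khintchine.) Independent fair signs satisfy $\mathbb E|\xi_1+\dots+\xi_B|\ge\sqrt{B/2}$.*

*(d) If $g_{i,t}\ge0$ and $p_{i,t}$ is proportional to $\exp(-\eta\sum_{r<t}g_{i,r})$, then for every $k\le N$,*

$$\sum_t\big(\langle p_t,g_t\rangle-g_{k,t}\big)\le\frac{\ln N}\eta+\frac\eta2\sum_t\sum_ip_{i,t}g_{i,t}^2.$$
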